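# When Does the Loss Function Matter? A Characterization of Loss-Free Estimation under Bregman Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Bregman divergence, the limit law of a parametric estimator depends on the loss, whereas that of a local polynomial estimator does not. We determine exactly which methods share the second property, among all fits over a linear space with a quadratic penalty. The squared distance between the random parts of two fits has the exact order of an explicit index of the least squares hat matrix. The result allows non-convex criteria and arbitrary designs, under a Lindeberg condition on the leverages. If one pair of losses with a strictly monotone curvature ratio give equivalent fits, then all losses do. The dividing line is neither flexibility nor locality in the usual sense. Global polynomial regression and Gaussian kernel machines are loss-free, while Sobolev kernel machines are not. ReLU networks with random hidden weights are loss-free for one input variable and fail to be so for two or more.

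*Key words and Phrases:* Asymptotic Efficiency; Bartlett Identity; Hat Matrix; Kernel Machine; Loss Function; Random Features; Series Estimation.

*Short title:* Loss-Free Estimation under Bregman Divergence

## 1 Introduction

Every Bregman divergence (BD) is minimized in expectation by the conditional mean. The quadratic, deviance and exponential losses therefore estimate the same function, and one wants to know when the choice among them affects the estimate.

Zhang and Jiang (2006) found two opposite answers. In a parametric model the limiting covariance depends on the loss, and is smallest under a Bartlett identity (their Theorems 5 and 6). For local polynomial fitting the loss disappears from the limit law (their Theorem 7), as it does for the quasi-likelihoods of Fan, Heckman and Wand (1995). They attributed the contrast to the global or local character of the method. Their varying-coefficient estimator, which is partly local, depends on the loss again (their Theorem 8). This leaves the question open for series, kernel machines and networks, and leaves open what the deciding property is.

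We give a necessary and sufficient condition. The loss has exactly two ways to enter: the method may average observations whose means differ, or it may shrink a positive fraction of its components only partway. We then decide the condition for several standard methods. The hardest case is the ReLU network with random hidden weights. With two or more inputs, a loss that violates the Bartlett identity loses a fixed fraction of efficiency even at widths close to the sample size.

The closest earlier work concerns linear models. Kruskal (1968) showed that ordinary and generalized least squares coincide exactly when the model space is invariant under the covariance matrix. Bloomfield and Watson (1975) measured departures from this by the norm of a commutator. For projections, our condition is an asymptotic version of theirs, known in operator theory as the Følner condition (Bédos, 1997). A pointwise relative is the Nevai condition for orthogonal polynomials (Breuer, Last and Simon, 2010). For particular smoothers, Jones (1993) argued against weighting for heteroscedasticity, and Silverman (1984) showed that weights alter the local bandwidth of a smoothing spline. We know of no earlier characterization for Bregman fits, or of an earlier result of this kind for networks.

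Section 2 reduces the estimator to a linear one, and Section 3 gives the characterization. Section 4 treats specific nonparametric methods, Section 5 turns to classification, and Section 6 discusses the scope. Conditions and proofs are collected in the Appendix.

## 2 Penalized Estimation under Bregman Divergence

### 2.1 The estimator

Let $Y_1,\dots,Y_n$ be independent responses at design points $x_1,\dots,x_n$, with means $m_i$ in a compact interval $M$. A concave function $q$ generates the BD
$$Q(y,\mu)=-q(y)+q(\mu)+(y-\mu)q'(\mu).$$
We call $Q$ *regular* if $q\in C^3(M)$ and $q''<0$ on $M$. Fix a link function $F$ and put $\eta_i=F(m_i)$.

A *method* consists, for each $n$, of a subspace $\mathcal V\subset\mathbb R^n$ of possible fitted values and a non-negative quadratic form $J$ on $\mathcal V$. The estimator $\hat\theta_Q$ is any global minimizer of
$$\sum_{i=1}^nQ\{Y_i,F^{-1}(\theta_i)\}+\tfrac12J(\theta),\qquad\theta\in\mathcal V\cap F(M)^n.\tag{2.1}$$
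The criterion need not be convex. Let $\bar\theta_Q$ minimize (2.1) with $m_i$ in place of $Y_i$. The random part of the fit is
$$\Delta_Q=\hat\theta_Q-\bar\theta_Q.$$

For a positive diagonal matrix $W$, let $S_Wz$ minimize $(z-\theta)^TW(z-\theta)+J(\theta)$ over $\mathcal V$. The matrix $S=S_I$ is the least squares hat matrix. It is symmetric, has eigenvalues in $[0,1]$, and is a projection when $J=0$. Write $K=\operatorname{tr}(S^2)$.

### 2.2 A linear representation

Define
$$\xi_i=F'(m_i)(Y_i-m_i),\qquad w(\mu)=-q''(\mu)/F'(\mu)^2,\qquad W=\operatorname{diag}\{w(m_i)\}.$$
The main requirement of Condition A in the Appendix is $\sum_iS_{ii}^2=o(K)$. For a balanced design this says only that $K/n\to0$. Condition A also asks that the noiseless fit be uniformly consistent or that the method undersmooth. In the latter case $\bar\theta_Q$ may be replaced by $\eta$ throughout.

**Theorem 1** *Assume Condition A and let $Q$ be regular. Then*
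$$\|\Delta_Q-S_W\xi\|^2=o_P(K),$$
*and $\|\Delta_Q\|^2/K$ lies between two positive constants with probability tending to one.*

Expansions in stronger senses are known for convex criteria under more restrictive growth of the dimension (He and Shao, 2000), for least squares series (Belloni et al., 2015; Chen and Christensen, 2015), and for locally supported bases (Cattaneo, Feng and Shigida, 2024). For our purpose it is essential that Theorem 1 assumes no locality.

## 3 Characterization of Loss-Free Estimation

### 3.1 The distance between two fits

For a continuous function $t$ on $M$, define
$$\Lambda_n(t)=\frac1K\sum_{i,j}S_{ij}^2\{t(m_i)-t(m_j)\}^2+\frac1K\sum_i t(m_i)^2\{S^2(I-S)^2\}_{ii}.\tag{3.1}$$
The first term measures averaging across different values of the mean. The second measures partial shrinkage, and vanishes when $J=0$.

**Theorem 2** *Assume Condition A. For regular losses $Q_1,Q_2$ put $t=q_1''/q_2''-1$. There are constants $0<c<C$ such that*
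$$c\Lambda_n(t)-o_P(1)\le\frac{\|\Delta_{Q_1}-\Delta_{Q_2}\|^2}{K}\le C\Lambda_n(t)+o_P(1).$$
*Replacing the $m_i$ in (3.1) by the fitted means under any regular loss changes $\Lambda_n(t)$ by $o_P(1)$.*

Thus one fit and one hat matrix show whether a change of loss matters.

### 3.2 Necessary and sufficient conditions

Multiplying a loss by a constant amounts to retuning the penalty, so losses must be put on a common scale.

**Definition 1** Two regular losses *agree* if $\|\Delta_{Q_1}-\Delta_{Q_2}\|^2=o_P(K)$. A method is *loss-free* if, for some $\mu_0\in M$, any two regular losses with the same value of $q''(\mu_0)$ agree.

When $J=0$ the scale is irrelevant, and loss-free means that all regular losses agree.

**Theorem 3** *Under Condition A, the following are equivalent.*

(i) *The method is loss-free.*

(ii) *Some two regular losses with strictly monotone $q_1''/q_2''$ agree.*

(iii) *$\Lambda_n(\mu\mapsto\mu-\mu_0)\to0$ for some $\mu_0\in M$.*

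*If $J=0$, they are also equivalent to:*

(iv) *There are partitions of $M$ into intervals of maximal length tending to zero, and orthogonal projections $S'$ with $S'_{ij}=0$ whenever $m_i,m_j$ lie in different intervals, such that $\sum_{i,j}(S_{ij}-S'_{ij})^2=o(K)$.*

*Suppose further that $\operatorname{var}(Y_i)=v(m_i)$ for a positive $v\in C^1(M)$. Let $Q_*$ satisfy the Bartlett identity $q_*''=-1/v$. Then for every regular $Q$,*
$$c\Lambda_n(vq'')-o_P(1)\le\frac{\|\Delta_Q\|^2}{\|\Delta_{Q_*}\|^2}-1\le C\Lambda_n(vq'')+o_P(1),\tag{3.2}$$
*and (i)–(iv) are equivalent to:*

(v) *$\|\Delta_Q\|^2/\|\Delta_{Q_*}\|^2\to1$ in probability for every regular $Q$.*

Statement (iv) gives the sense in which locality is the right explanation. Whatever its basis, a loss-free series estimator is asymptotically a collection of separate fits on thin level bands of the regression function.

**Corollary 1** *Assume Condition A, let the method be loss-free, and scale $Q$ so that $w(\mu_0)=1$. Draw an index $\iota$ independently of the data, with $P(\iota=i)=(S^2)_{ii}/K$. Then*
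$$(\Delta_Q)_\iota\Big/\Big\{\sum_jS_{\iota j}^2\operatorname{var}(Y_j)F'(m_j)^2\Big\}^{1/2}\xrightarrow{d}N(0,1).$$

As in Theorem 7 of Zhang and Jiang (2006), the variance involves the link but not the loss.

## 4 Nonparametric Estimation under Bregman Divergence

In this section $m_i=m(x_i)$ with $x_i\in\mathbb R^d$. Condition B in the Appendix describes a roughly uniform design on $[0,1]^d$ and a continuous $m$.

### 4.1 Global polynomial regression

Let $J=0$, and let $\mathcal V$ consist of the polynomials of total degree at most $\ell$, evaluated on the design. Denote its dimension by $K_\ell$ and its projection by $\Pi_\ell$.

**Theorem 4** *For every design, every $d$ and all $k,\ell\ge1$,*
$$\Lambda_n(t)\le4\min_{\deg p\le k}\max_i|t(m_i)-p(x_i)|^2+16\|t\|_\infty^2(e^{kd/\ell}-1).\tag{4.1}$$
*In particular, suppose that the design lies in a fixed compact set on which $m$ is continuous, that $\ell\to\infty$, and that Condition A holds. Then the method is loss-free.*

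*If in addition $\ell$ minimizes $\|\eta-\Pi_\ell\eta\|^2+\sigma^2K_\ell$ for a constant $\sigma^2>0$, and $\max_i|(\eta-\Pi_\ell\eta)_i|\to0$, then for every regular $Q$,*
$$\|\hat\theta_Q-\Pi_\ell(\eta+\xi)\|^2=o_P(K_\ell+\|\eta-\Pi_\ell\eta\|^2).$$

Bound (4.1) needs no design density. The last statement shows that, at the optimal degree, the bias is free of the loss as well.

### 4.2 Kernel machines

For a reproducing kernel Hilbert space $\mathcal H$, let $\mathcal V$ be its restriction to the design, and take
$$J(\theta)=n\lambda\min\{\|u\|_{\mathcal H}^2:u(x_i)=\theta_i\text{ for all }i\}.$$

**Theorem 5** *Assume Condition B and $\lambda\to0$.*

(a) *Let $\mathcal H$ have a Gaussian kernel of fixed bandwidth, and let $\log(1/\lambda)=O(\log n)$. Then $\Lambda_n(t)\to0$ for every continuous $t$.*

(b) *Let the norm of $\mathcal H$ be equivalent to that of the Sobolev space $H^s([0,1]^d)$, $s>d/2$, and let $\lambda^{-d/(2s)}=o(n/\log n)$. Then $\liminf\Lambda_n(t)>0$ unless $t\circ m\equiv0$.*

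*In both cases A3 holds, and A4 holds if $F\circ m\in\mathcal H$.*

Part (b) includes the Matérn and Laplace kernels. For these, two losses whose curvatures are not proportional on the range of $m$ disagree, and no constant rescaling of $\lambda$ reconciles them.

### 4.3 ReLU networks with random hidden weights

Let $J=0$ and let $\mathcal V$ be spanned by the $N$ features
$$\phi_{\omega_j}(x)=\max\{\omega_j^T(x,1),0\}.$$
The $\omega_j$ are independent of each other and of the data, and uniform on the unit sphere of $\mathbb R^{d+1}$. Standard Gaussian weights give the same span. This is a random feature model in the sense of Rahimi and Recht (2007).

**Theorem 6** *Assume Condition B, $N\to\infty$ and $N=o(n/\log n)$.*

(a) *If $d=1$, then $\Lambda_n(t)\to0$ in probability for every continuous $t$.*

(b) *If $d\ge2$ and $t\circ m$ is not constant, then $P\{\Lambda_n(t)\ge c\}\to1$ for some $c>0$.*

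(c) *If $d\ge2$, then A3 holds in probability. So does the undersmoothing condition A4(b), provided that $F\circ m\in C^\infty([0,1]^d)$ and $N/\sqrt n\to\infty$.*

Consider the setting of (c), with A1, A2 and a variance function $v$. By (3.2), a regular loss for which $vq''$ is not constant on the range of $m$ satisfies
$$\|\hat\theta_Q-\eta\|^2\ge(1+c)\|\hat\theta_{Q_*}-\eta\|^2$$
with probability tending to one. The parametric advantage of the Bartlett loss thus persists in a model that approximates every smooth function. The reason is that the part of a neuron which the others cannot reproduce is spread along its whole hyperplane. A hyperplane is a point only when $d=1$.

### 4.4 Many input variables

For each coordinate $k$, let $\Lambda_n^{[k]}=K^{-1}\sum_{i,j}S_{ij}^2(x_{ik}-x_{jk})^2$. By Theorem 3, this must tend to zero if the method is loss-free for a continuous, strictly monotone regression function of that coordinate.

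**Theorem 7** *Let the $x_i$ be independent and uniform on $[0,1]^{d_n}$. The following hold with probability tending to one.*

(a) *If $d_n\ge a\log n$ with $a>0$, every method with $\sum_iS_{ii}^2\le K/2$ has $\Lambda_n^{[k]}\ge c$ for at least $cd_n$ coordinates, where $c=c(a)>0$. The method may depend on the design.*

(b) *If $d_n=o(\log n)$, some method with $J=0$ satisfies A3 and $\max_k\Lambda_n^{[k]}\to0$.*

## 5 Applications to Classification

For a binary response, a margin-based BD has $q''$ symmetric about $1/2$. Scale the losses so that $q''(1/2)=-1$. The quadratic, deviance and exponential losses then have
$$q''(\mu)=-\{4\mu(1-\mu)\}^{-\gamma},\qquad\gamma=0,\ 1,\ 3/2.$$

**Corollary 2** *Assume Condition A, with $M\subset(0,1)$ symmetric about $1/2$. Any given two of these three losses agree if and only if $\Lambda_n(|\mu-1/2|)\to0$. In that case all regular symmetric losses with $q''(1/2)=-1$ agree.*

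Zhang and Jiang (2006) expected these losses to behave alike in nonparametric classification. For the fitted scores, Section 4 confirms this for polynomials and Gaussian kernels. It refutes it for Sobolev kernels and for random ReLU networks with $d\ge2$, whenever $m$ is not constant. For those networks the deviance is strictly more efficient than the other two losses. Efficiency comparisons of the kind made for linear classifiers by Lee and Wang (2015) therefore remain relevant at large width.

## 6 Discussion

The results concern mean squared differences over the design. They do not determine the behavior at one prescribed point, or the excess misclassification risk, which depends on a thin neighborhood of the decision boundary. The hinge loss is not regular. Networks with trained hidden weights are not linear methods, and remain open.

## Appendix: Proofs of Main Results

The letters $c,C$ denote positive constants that do not depend on $n$.

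**Condition A:**

A1. The $m_i$ lie in a fixed compact subset of the interior of $M$. The errors $\varepsilon_i=Y_i-m_i$ satisfy $\operatorname{var}(\varepsilon_i)\ge c$ and $E\exp(|\varepsilon_i|/C)\le2$.

A2. $F\in C^2(M)$ and $F'>0$.

A3. $K\to\infty$, $\operatorname{tr}S=O(K)$ and $\sum_iS_{ii}^2=o(K)$.

A4. Either (a) $\max_i|(\bar\theta_Q-\eta)_i|\to0$ for every regular $Q$; or (b) some $\theta^\circ\in\mathcal V$ satisfies $\max_i|\theta_i^\circ-\eta_i|\to0$ and $\|\theta^\circ-\eta\|^2+J(\theta^\circ)=o(K)$.

**Condition B:** The dimension $d$ is fixed, the design lies in $[0,1]^d$, and $m$ is continuous. Every axis-parallel cube $A\subset[0,1]^d$ with volume $|A|\ge C\log n/n$ contains between $cn|A|$ and $Cn|A|$ design points.

The design requirement in Condition B holds with probability tending to one for samples from a density bounded above and below.

Write $\|\cdot\|_{HS}$ for the Frobenius norm and $J(\cdot,\cdot)$ for the bilinear form of $J$. For $\theta\in\mathcal V$ put
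$$\|\theta\|_S^2=\|\theta\|^2+J(\theta)=\theta^TS^+\theta,$$
where $S^+$ is the pseudo-inverse. Then $S_{ii}=\sup_\theta\theta_i^2/\|\theta\|_S^2$.

### Proof of Theorem 1

We need three lemmas. If the columns of $B$ are a basis of $\mathcal V$ and $J(B\beta)=\beta^TP\beta$, set $R_W=B(B^TWB+P)^{-1}B^T$. Then $S_W=R_WW$ and $R_I=S$. If $\kappa^{-1}I\preceq W\preceq\kappa I$, then
$$\kappa^{-1}S\preceq R_W\preceq\kappa S,\qquad\|R_Wy\|_S^2\le\kappa^2y^TSy.\tag{A.1}$$

**Lemma 1** *Let $W,V$ be diagonal with entries in $[\kappa^{-1},\kappa]$, and put $T=WV^{-1}-I$. With constants depending only on $\kappa$, we have $\|S_W\|_{HS}^2\asymp K$ and*
$$\|S_W-S_V\|_{HS}^2\asymp\|ST(I-S)\|_{HS}^2\asymp\|ST-TS\|_{HS}^2+\|TS(I-S)\|_{HS}^2.$$

Proof: Put $G_V=V-VR_VV$, which is symmetric. The identity $R_W-R_V=R_W(V-W)R_V$ gives
$$S_W-S_V=R_WTG_V,$$
$$R_W=\{I+R_W(I-W)\}S,\qquad S=\{I+S(W-I)\}R_W.$$
It also gives $G_V-G_I=G_I(I-V^{-1})G_V$. This equation and its transpose yield
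$$G_V=G_I\{I+(I-V^{-1})G_V\},\qquad G_I=G_V\{I-(I-V^{-1})G_I\}.$$
All four factors in braces have bounded operator norm, and $G_I=I-S$. This proves the first two comparisons. The third follows from
$$ST-TS=ST(I-S)-(I-S)TS,$$
$$ST(I-S)=(ST-TS)(I-S)+TS(I-S).\qquad\square$$

When $T=\operatorname{diag}\{t(m_i)\}$, the last expression in Lemma 1 equals $K\Lambda_n(t)$. For a projection it equals $2\|(I-S)TS\|_{HS}^2$.

The next lemma combines Šidák's inequality with Gaussian concentration, a device familiar from discrepancy theory (Rothvoss, 2017).

**Lemma 2** *Put $z_0=S_W\xi$. There is a random $z_1\in\mathcal V$ with $\max_i|z_{1i}|=o(1)$ and $\|z_1-z_0\|_S^2=o_P(K)$.*

Proof: Fix $\delta>0$. Let $h(y)$ be the $\|\cdot\|_S$-distance from $S_Wy$ to $\{z\in\mathcal V:\max_i|z_i|\le\delta\}$. This function is convex, and $C$-Lipschitz by (A.1).

Truncate each $\xi_i$ at level $b$ and recenter it, obtaining $\xi_i'$. By (A.1),
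$$Eh(\xi)\le Eh(\xi')+C\sqrt K/b.$$
A centered variable bounded by $2b$ is dominated in convex order by $2b$ times a random sign, and hence by $N(0,9b^2)$. Applying this one coordinate at a time gives $Eh(\xi')\le Eh(3bg)$, with $g$ standard Gaussian.

The coordinates of $3bS_Wg$ have variances at most $Cb^2S_{ii}$. By Šidák (1967), a centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. Since $-\log P\{|N(0,s^2)|\le\delta\}\le C_\delta s^4$, we obtain
$$-\log P\{h(3bg)=0\}\le C_{\delta,b}\sum_iS_{ii}^2=o(K).$$
Gaussian concentration bounds this probability above by $\exp[-c\{Eh(3bg)\}^2/b^2]$. Hence $Eh(3bg)=o(\sqrt K)$. As $b$ is arbitrary, $Eh(\xi)=o(\sqrt K)$. Finally let $\delta$ tend to zero slowly. $\square$

The next proof uses Gaussian perturbation of the parameter, as in the PAC-Bayesian method of Audibert and Catoni (2011).

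**Lemma 3** *Let $\psi_i:\mathbb R\to\mathbb R$ satisfy $\psi_i(0)=0$ and $\max_i|\psi_i'(0)|\to0$. Suppose that $|\psi_i|$, $|\psi_i'|$ and the Lipschitz constant of $\psi_i'$ are at most $C$. Put $H(z)=\sum_i\varepsilon_i\psi_i(z_i)$. For each $\delta>0$, with probability tending to one,*
$$|H(z)|\le\delta(\|z\|_S^2+K)\quad\text{for all }z\in\mathcal V.$$

Proof: Let $g\sim N(0,\tau^2S)$ for a constant $\tau$, and write
$$H(z)=E_gH(z+g)-E_gH(g)+\sum_i\varepsilon_i\chi_i(z_i).$$
Here $\chi_i(0)=0$, and $\chi_i$ has Lipschitz constant at most $C\tau S_{ii}^{1/2}$. Symmetrization and the contraction principle give
$$E\sup_{\|z\|_S\le r}\Big|\sum_i\varepsilon_i\chi_i(z_i)\Big|\le C\tau r\Big(\sum_iS_{ii}^2\Big)^{1/2}=r\cdot o(\sqrt K).$$
Apply Markov's inequality at $r=2^j\sqrt K$, $j\ge0$, and sum over $j$. This shows that the last term of the decomposition is $o_P(1)(\|z\|_S^2+K)$, uniformly in $z$.

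Since $|\psi_i(s)|\le o(1)|s|+Cs^2$, Condition A3 gives $E\sum_i\psi_i(g_i)^2=o(K)$. In particular $E_gH(g)=o_P(K)$.

For small $\gamma>0$ and each fixed $u$, Condition A1 gives
$$E\exp\Big\{\pm\gamma H(u)-C\gamma^2\sum_i\psi_i(u_i)^2\Big\}\le1.$$
Integrate over $u\sim N(0,\tau^2S)$, and apply Markov's inequality and the variational formula for relative entropy. The entropy of $N(z,\tau^2S)$ relative to $N(0,\tau^2S)$ is $\|z\|_S^2/(2\tau^2)$. Thus, with probability at least $1-2e^{-\sqrt K}$, all $z\in\mathcal V$ satisfy
$$|E_gH(z+g)|\le C\gamma E_g\sum_i\psi_i(z_i+g_i)^2+\frac{\|z\|_S^2}{2\gamma\tau^2}+\frac{\sqrt K}{\gamma}.$$
The expectation on the right is at most $C\|z\|^2+o(K)$. Choose $\gamma$ small and then $\tau$ large. $\square$

We now prove the theorem. Put $b_i(s)=Q\{m_i,F^{-1}(s)\}$ and $a(s)=-q'\{F^{-1}(s)\}$. Up to a constant, (2.1) equals
$$\sum_ib_i(\theta_i)-\sum_i\varepsilon_ia(\theta_i)+\tfrac12J(\theta).$$
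We have $b_i(s)\asymp(s-\eta_i)^2$, $b_i''(\eta_i)=w(m_i)$ and $\varepsilon_ia'(\eta_i)=(W\xi)_i$. The $b_i''$ are equicontinuous. For $s$ sufficiently close to $\eta_i$ and every $s+u\in F(M)$,
$$b_i(s+u)-b_i(s)-b_i'(s)u\ge cu^2.\tag{A.2}$$
For small $u$ this follows from $b_i''\ge c$. For other $u$, the first term is bounded below and the remaining terms are small.

Under A4(a) set $\theta^\circ=\bar\theta_Q$, which is then an interior stationary point. Under A4(b), comparing the noiseless criterion at $\bar\theta_Q$ and $\theta^\circ$ gives $\|\bar\theta_Q-\theta^\circ\|^2=o(K)$. In both cases, uniformly in $u\in\mathcal V$,
$$\Big|\sum_ib_i'(\theta_i^\circ)u_i+J(\theta^\circ,u)\Big|\le o(\sqrt K)\|u\|_S.\tag{A.3}$$

Let $\psi_i(z)=a(\theta_i^\circ+z)-a(\theta_i^\circ)-a'(\eta_i)z$, extended to $\mathbb R$ so that Lemma 3 applies. The point $\theta^\circ+z_1$ is feasible, and $\|z_1\|_S^2=O_P(K)$ by (A.1). Also
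$$u^TW\xi=u^TWz_0+J(z_0,u),\qquad u\in\mathcal V.$$
Take $u=\hat\theta_Q-\theta^\circ-z_1$. Minimality of $\hat\theta_Q$, with (A.2) and (A.3), gives
$$\begin{aligned}c\|u\|_S^2\le{}&o(\sqrt K)\|u\|_S+C\|z_1-z_0\|_S\|u\|_S+|H(z_1+u)|+|H(z_1)|\\&+\sum_i|b_i'(\theta_i^\circ+z_{1i})-b_i'(\theta_i^\circ)-w(m_i)z_{1i}|\,|u_i|.\end{aligned}$$
The last sum is $o(1)\|z_1\|\|u\|$. Lemmas 2 and 3, with $\delta$ arbitrarily small, give $\|u\|_S^2=o_P(K)$. This proves the representation.

Finally, let $A$ have bounded operator norm and $\|A\|_{HS}^2=O(K)$. Bounded fourth moments give
$$\|A\xi\|^2=E\|A\xi\|^2+O_P(\sqrt K),\qquad E\|A\xi\|^2\asymp\|A\|_{HS}^2.\tag{A.4}$$
Taking $A=S_W$ completes the proof.

### Proof of Theorem 2

The weight matrices satisfy $W_1W_2^{-1}-I=\operatorname{diag}\{t(m_i)\}$. The bounds follow from Theorem 1, Lemma 1 and (A.4).

Since $t$ is Lipschitz, inserting the fitted means changes (3.1) by at most
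$$\frac CK\sum_iS_{ii}|\hat\theta_i-\eta_i|\le o(1)+\frac CK\Big(\sum_iS_{ii}^2\Big)^{1/2}\|\hat\theta-\theta^\circ\|=o_P(1).$$

### Proof of Theorem 3

On a compact set, a continuous function $g$ satisfies $\{g(a)-g(b)\}^2\le\epsilon+C_\epsilon(a-b)^2$ for every $\epsilon>0$. Each set of weights in (3.1) has total mass at most one. Therefore
$$\Lambda_n(t)\to0\ \text{ and }\ g(0)=0\quad\Longrightarrow\quad\Lambda_n(g\circ t)\to0.\tag{A.5}$$

With Theorem 2, this shows that (iii) implies (i). The pair $q_1''=-e^{\mu-\mu_0}$, $q_2''=-1$ shows that (i) implies (ii). Under (ii), let $\mu_0$ be the zero of $t=q_1''/q_2''-1$, or any point if there is none. Take $g=t^{-1}-\mu_0$, extended if necessary so that $g(0)=0$. Then (A.5) gives (iii).

Let $J=0$, assume (iii), and abbreviate the index there by $\Lambda_n$. Partition $M$ by a randomly shifted grid of mesh $\epsilon_n=\Lambda_n^{1/4}+1/n$. The separated pairs $(i,j)$ have expected total weight $\sum S_{ij}^2$ at most $K\Lambda_n^{1/2}/\epsilon_n=o(K)$. Fix such a shift, and obtain $\tilde S$ from $S$ by setting these entries to zero.

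The spectral projection $S'$ of $\tilde S$ on $(1/2,\infty)$ is block diagonal, and is a nearest projection to $\tilde S$ in Frobenius norm. Hence $\|S-S'\|_{HS}\le2\|S-\tilde S\|_{HS}$, which proves (iv). Conversely, under (iv) the separated pairs have weight $o(K)$ and the other pairs have $|m_i-m_j|=o(1)$. This gives (iii).

For $Q_*$, the weight matrix $W_*$ is $\operatorname{cov}(\xi)^{-1}$. Since $(S_W-S_{W_*})S_{W_*}=0$, the vectors $S_{W_*}\xi$ and $(S_W-S_{W_*})\xi$ are uncorrelated. Thus
$$E\|S_W\xi\|^2=E\|S_{W_*}\xi\|^2+E\|(S_W-S_{W_*})\xi\|^2.$$
Theorem 1, Lemma 1 and (A.4) give (3.2). Hence (v) says that every regular loss agrees with $Q_*$, which is (i).

### Proofs of Corollaries 1 and 2

For Corollary 1, (A.5) gives $\Lambda_n(w-1)\to0$, so $\|\Delta_Q-S\xi\|^2=o_P(K)$. Averaging over $\iota$ shows that the standardized remainder at $\iota$ is $o_P(1)$. For every $\delta>0$,
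$$\sum_i\max_jS_{ij}^2\le\delta\operatorname{tr}S+\sum_{j:S_{jj}>\delta}S_{jj}\le C\delta K+o(K).$$
Hence $\max_jS_{\iota j}^2/(S^2)_{\iota\iota}\to0$ in probability. Lyapunov's theorem applies conditionally on $\iota$.

For Corollary 2, the function $t$ of each pair is a strictly monotone function of $|\mu-1/2|$ that vanishes at zero. Apply Theorem 2 and (A.5).

### Proof of Theorem 4

We first prove
$$K_{\ell+1}-K_\ell\le\frac d{\ell+1}K_\ell,\tag{A.6}$$
a weak form of the growth bound of Macaulay (1927).

Order the monomials by degree and then lexicographically. Call an exponent $\alpha$ standard if $x^\alpha$, restricted to the design, is not a linear combination of earlier monomials. There are $K_\ell$ standard exponents of degree at most $\ell$. Lowering a coordinate of a standard exponent leaves it standard.

Consider the triples $(\alpha,j,r)$ with $\alpha$ standard of degree $\ell+1$ and $1\le r\le\alpha_j$. There are $(\ell+1)(K_{\ell+1}-K_\ell)$ of them. Lowering $\alpha_j$ by $r$ and recording $j$ maps them injectively into a set of size $dK_\ell$. This proves (A.6).

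Let $p$ have degree at most $k$, and put $D_p=\operatorname{diag}\{p(x_i)\}$. The matrix $(I-\Pi_\ell)D_p\Pi_\ell$ has rank at most
$$K_{\ell+k}-K_\ell\le(e^{kd/\ell}-1)K_\ell.$$
The best approximant in (4.1) is bounded by $2\|t\|_\infty$ on the design. Splitting $T=(T-D_p)+D_p$ proves (4.1). The Weierstrass theorem then shows that the method is loss-free.

For the last statement, put $r=\eta-\Pi_\ell\eta$. Applying (A.2) at $\Pi_\ell\eta$ gives
$$\|\bar\theta_Q-\Pi_\ell\eta\|\le C\|\Pi_\ell Wr\|+o(\|r\|).$$
Approximate $w\circ m$ within $\epsilon$ by a polynomial $p$ of degree $k$. Then $\Pi_\ell D_pr=\Pi_\ell D_p\Pi_{\ell+k}r$, and optimality of $\ell$ gives
$$\|\Pi_{\ell+k}r\|^2\le\sigma^2(K_{\ell+k}-K_\ell)=o(K_\ell).$$
Thus $\|\Pi_\ell Wr\|\le\epsilon\|r\|+o(K_\ell^{1/2})$. Combine this with $\|\Delta_Q-\Pi_\ell\xi\|^2=o_P(K_\ell)$.

### Proof of Theorem 5

We use two standard facts. By Markov's polynomial inequality, a polynomial $p$ of degree at most $k$ on a cube $A$ is at least half its maximum modulus on a subcube of volume $ck^{-2d}|A|$. When this volume exceeds $C\log n/n$, Condition B gives
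$$\sup_Ap^2\le\frac{Ck^{2d}}{n|A|}\sum_{x_i\in A}p(x_i)^2.\tag{A.7}$$
Next, divide $[0,1]^d$ into cells $A$ of side $1/\ell$. For $u\in H^s$ with $s>d/2$, there are polynomials $p_A$ of degree less than $s$ such that (Dupont and Scott, 1980, with the Sobolev embedding)
$$\sum_A\sup_A|u-p_A|^2\le C\ell^{d-2s}\|u\|_{H^s}^2.\tag{A.8}$$

(a) For bandwidth $b$, the elements of $\mathcal H$ are $u=e^{-|x|^2/(2b^2)}\sum_\alpha c_\alpha x^\alpha$, with $\|u\|_{\mathcal H}^2=\sum_\alpha\alpha!\,b^{2|\alpha|}c_\alpha^2$. For a small $\epsilon>0$, put
$$\ell_\pm=\lfloor(1\pm\epsilon)\log(1/\lambda)/\log\log(1/\lambda)\rfloor.$$
Let $\Pi_\pm$ project on the design vectors of those $u$ whose series has degree at most $\ell_\pm$. By (A.7), the ranks are $K_\pm=\binom{\ell_\pm+d}d$.

The part of the kernel of degree above $\ell_+$ is bounded on the cube by $C^{\ell_+}/\ell_+!=o(\lambda)$. Since $S$ is dominated by the kernel matrix divided by $n\lambda$, we get $\operatorname{tr}\{(I-\Pi_+)S\}=o(1)$, so $\operatorname{tr}S\le K_++o(1)$. Splitting $u$ at degree $\ell_+$ and applying (A.7) also gives $\max_iS_{ii}\le C\ell_+^{2d}/n$.

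The coefficients of a polynomial of degree $k$ are at most $C^k$ times its supremum on the cube. Thus, for $\theta$ in the range of $\Pi_-$,
$$\theta^T(I-S)\theta\le J(\theta)\le\lambda C^{\ell_-}\ell_-!\,\|\theta\|^2=o(1)\|\theta\|^2.$$
It follows that
$$\|S-\Pi_-\|_{HS}^2\le\operatorname{tr}S-2\operatorname{tr}(S\Pi_-)+K_-\le\{C\epsilon+o(1)\}K_-.$$
These bounds give A3. The proof of (4.1) applies unchanged to $\Pi_-$. Moreover $\|ST(I-S)\|_{HS}$ is a Lipschitz function of $S$ in Frobenius norm. Letting $\epsilon\to0$ proves (a).

(b) Put $\ell=\lceil\lambda^{-1/(2s)}\rceil$. By (A.7) and (A.8), $S_{ii}\le C\ell^d/n$. Hence $K\le\operatorname{tr}S\le C\ell^d$.

Suppose $W\succeq I$ has entries at least $\kappa\ge1$ on a fixed cube $A$. Place disjoint smooth bumps in the cells of side $1/\ell'$ inside $A$, where $\ell'=\lfloor c\kappa^{1/(2s)}\ell\rfloor$. On their span, Condition B gives
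$$J(\theta)\le C\lambda\ell'^{2s}\|\theta\|^2\le\theta^TW\theta.$$
So $S_W$ has at least $c\ell'^d$ eigenvalues of size at least $1/2$, and
$$\|S_W\|_{HS}^2\ge c\kappa^{d/(2s)}\ell^d,\tag{A.9}$$
with $c$ independent of $\kappa$. Taking $W=I$ gives $K\asymp\ell^d$, and hence A3.

Suppose $t\circ m\not\equiv0$ and $\Lambda_n(t)\to0$ along a subsequence. For any fixed $a>0$, take $W=I+a\operatorname{diag}\{t(m_i)^2\}$. By (A.5) and Lemma 1, $\|S_W\|_{HS}^2=K+o(K)$. This contradicts (A.9) when $a$ is large.

In both cases, if $F\circ m\in\mathcal H$, comparison with $\eta$ gives $\|\bar\theta_Q-\eta\|_S^2\le CJ(\eta)\le Cn\lambda$. Since $n\lambda\max_iS_{ii}\to0$, A4(a) follows.

### Proof of Theorem 6

Put $f=t\circ m$, $T=\operatorname{diag}\{f(x_i)\}$ and $L=(I-S)TS$. Then $K\Lambda_n(t)=2\|L\|_{HS}^2$.

(a) With probability tending to one, the features span all continuous piecewise linear functions with the given knots. The knots become dense, and $K\to\infty$. Choose a bounded number $k$ of knots so that $f$ oscillates by at most $\epsilon$ on each resulting interval. The splines vanishing at these knots have codimension at most $k$. They are preserved under multiplication by functions constant on the intervals. Hence $\|L\|_{HS}\le\epsilon\sqrt K+\|f\|_\infty\sqrt k$, which proves (a).

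Now let $d\ge2$. Write $\phi_j=n^{-1/2}\{\phi_{\omega_j}(x_i)\}_i$, and let $\Phi$ have these columns. Let $S_{-j}$ project on the span of all columns except the $j$th, and put $r_j=(I-S_{-j})\phi_j$.

*Step 1: residuals are spread along the hyperplane.* Let $A\subset[0,1]^d$ be a cube. Let $\Omega$ be a compact set of weights whose first $d$ coordinates are non-zero and whose hyperplanes meet the interior of $A$. We claim that for each $\epsilon>0$ there is $c>0$ such that, for large $n$,
$$P\{\omega_j\in\Omega,\ \|1_Ar_j\|^2<cN^{-3/d}\}\le\epsilon.\tag{A.10}$$

Take cells of side $1/\ell$, with $\ell=\lceil C_1N^{1/d}\rceil$. Let $P_\ell$ be the orthogonal projection that subtracts the least squares polynomial of degree $d+1$ in each cell contained in $A$, and sets all other coordinates to zero.

For $\omega_j\in\Omega$, the hyperplane is uniformly transversal to the grid. It therefore passes through at least $c\ell^{d-1}$ of these cells at a point whose distance from the cell boundary is at least $c/\ell$. Rescale such a cell to unit size and multiply the feature by $\ell$. By compactness, the result has sup-norm distance at least $c$ from the polynomials of degree $d+1$. Its least squares residual is uniformly Lipschitz by (A.7), and so exceeds $c/2$ in modulus on a subcube of fixed size. Condition B gives
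$$\|P_\ell\phi_j\|^2\ge c\ell^{-3},\tag{A.11}$$
where $c$ does not depend on $C_1$.

On the sphere, the integral operator with kernel $\max(\omega^Tx,0)$ has eigenvalues $O(k^{-(d+3)/2})$ on harmonics of degree $k$. For even $k$ they are non-zero and of exactly this order (Bach, 2017, Appendix D). By homogeneity, the map $Ua=E\{a(\omega)\phi_\omega\}$ is bounded from $L^2$ into $H^{(d+3)/2}([0,1]^d)$. By duality, (A.8) and Condition B,
$$E(y^TP_\ell\phi_j)^2\le C\ell^{-d-3}\|y\|^2\quad\text{for all }y\in\mathbb R^n.$$

Condition on the other features. The projection of $P_\ell\phi_j$ on the span of the $P_\ell\phi_k$, $k\ne j$, has expected squared norm at most $CN\ell^{-d-3}\le CC_1^{-d}\ell^{-3}$. The distance from $P_\ell\phi_j$ to that span is at most $\|1_Ar_j\|$. For large $C_1$, Markov's inequality and (A.11) prove (A.10).

*Step 2: an eigenvalue bound.* With probability tending to one, for all diagonal $W\succeq0$ with $\operatorname{tr}W\le2n$, the ordered eigenvalues satisfy
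$$\lambda_k(\Phi^TW\Phi)\le CNk^{-1-3/d},\qquad1\le k\le N.\tag{A.12}$$

Indeed, a hyperplane meets a given cell of side $1/\ell$ with probability at most $C/\ell$. By Chernoff's bound, every cell meets at most $CN/\ell$ hyperplanes, simultaneously for all $\ell\le N^{1/d}$. Set each feature to zero on the cells met by its hyperplane. The modified features lie in a space of dimension $(d+1)\ell^d$. At every point, their squared errors sum to at most $CN\ell^{-3}$. Thus the eigenvalues beyond the first $(d+1)\ell^d$ sum to at most $CN\ell^{-3}$. Since the trace is at most $CN$, (A.12) follows.

*Step 3: residual covariances.* For $\rho>0$, put $Z=(I+\Phi^T\Phi/\rho)^{-1}$, so that $0\preceq Z\preceq I$. For a set $G$ of columns, the Schur complement formula gives
$$(Z_{GG})^{-1}=I+\Phi_G^T(\Phi_{-G}\Phi_{-G}^T+\rho I)^{-1}\Phi_G.\tag{A.13}$$

Take any number $N'$ of independent features, with matrix $\Phi'$ and projection $S'$. Put $R=(\Phi'\Phi'^T+\rho I)^{-1}$. For a fresh feature $\phi$, define
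$$\Gamma=E\{\phi\phi^T1(\phi^TR\phi\le3)\mid\Phi'\},\qquad\Gamma'=(I-S')\Gamma(I-S').$$
We claim that
$$E\|\Gamma'\|_{HS}^2\le256\rho^2/(N'+1).\tag{A.14}$$

Add two fresh features, and let $X$ be their $2\times2$ Gram matrix with respect to $R$. Since $I-S'\preceq\rho R$,
$$\|\Gamma'\|_{HS}^2\le\rho^2\operatorname{tr}(R\Gamma R\Gamma)=\rho^2E\{X_{12}^21(X_{11},X_{22}\le3)\mid\Phi'\}.$$
On the indicated event, (A.13) gives $|X_{12}|=|Z_{12}|\det(I+X)\le16|Z_{12}|$, where $Z$ refers to all $N'+2$ features. Each row of $Z$ has norm at most one, so exchangeability gives $EZ_{12}^2\le1/(N'+1)$. This proves (A.14).

*Step 4: multiplication by $f$ moves many residuals out of $\mathcal V$.* Suppose that $E\|L\|_{HS}^2=o(N)$ along a subsequence. Deleting or replacing one feature changes
$$\|L\|_{HS}^2=\operatorname{tr}(ST^2)-\operatorname{tr}(STST)$$
by $O(1)$. Hence $L_{-j}=(I-S_{-j})TS_{-j}$ also has $E\|L_{-j}\|_{HS}^2=o(N)$.

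Choose cubes $A,B$ on which the values of $f$ are separated by a positive gap. Because $d\ge2$, a set $\Omega$ of probability $p>0$ meets the requirements of Step 1 for both cubes. Take $\rho=C_2N^{-3/d}$. By (A.12), $E\operatorname{tr}(I-Z)\le pN/16$ for large $C_2$ and $n$, so $P(Z_{jj}<1/2)\le p/8$.

By (A.10) and (A.13), with probability at least $5p/8$,
$$Z_{jj}\ge\tfrac12,\qquad c\rho\le\|r_j\|^2\le\rho,\qquad\min_a\|(T-aI)r_j\|^2\ge c\rho.\tag{A.15}$$
Also $S_{-j}Tr_j=L_{-j}^T\phi_j$. By (A.14) with $N'=N-1$ and the Cauchy–Schwarz inequality,
$$E\{\|S_{-j}Tr_j\|^21(Z_{jj}\ge\tfrac12)\}\le E\operatorname{tr}(L_{-j}L_{-j}^T\Gamma')=o(\rho).$$

Call $j$ *good* if (A.15) holds and $\|S_{-j}Tr_j\|^2\le c\rho/2$. For large $n$ this has probability at least $p/2$. For good $j$, put $e_j=r_j/\|r_j\|$. Since $S=S_{-j}+e_je_j^T$,
$$\|Le_j\|^2=\min_a\|(T-aI)e_j\|^2-\|S_{-j}Te_j\|^2\ge c/2.\tag{A.16}$$

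*Step 5: good residuals are nearly orthogonal.* Let $j\ne k$ be good, and let $u_j,u_k$ be the residuals of $\phi_j,\phi_k$ on the other $N-2$ features. In the plane that they span,
$$|e_j^Te_k|=\frac{|u_j^Tu_k|}{\|u_j\|\|u_k\|}\le\frac{|u_j^Tu_k|}{c\rho}.$$
If $|Z_{jk}|\le1/4$, the corresponding $2\times2$ block of $Z$ is at least $I/4$, so (A.13) gives $X_{11},X_{22}\le3$. In all cases, therefore,
$$(e_j^Te_k)^2\le16Z_{jk}^2+C\rho^{-2}(u_j^Tu_k)^21(X_{11},X_{22}\le3).$$
The right side has expectation at most $C/N$, by (A.14) with $N'=N-2$. Hence $\Sigma=\sum_{j\text{ good}}e_je_j^T$ satisfies $E\|\Sigma\|_{HS}^2\le CN$. By (A.16),
$$cN\le E\operatorname{tr}(L^TL\Sigma)\le C\{E\|L\|_{HS}^2\,E\|\Sigma\|_{HS}^2\}^{1/2}=o(N),$$
a contradiction.

Thus $E\|L\|_{HS}^2\ge cN$. The bounded differences inequality gives $\|L\|_{HS}^2\ge cN/2$ with probability tending to one. Since $K\le N$, this proves (b). The argument applies to any non-constant continuous $f$, and $\|L\|_{HS}^2\le\|f\|_\infty^2K$. So it also shows that $K\ge cN$ with probability tending to one.

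*Step 6: proof of (c).* Features whose hyperplanes miss the open cube span at most $d+1$ dimensions. Apply (A.10) to the whole cube, with $\Omega$ exhausting the remaining weights up to probability $\epsilon$. Let $G=\{j:\|r_j\|^2\ge c_\epsilon N^{-3/d}\}$, and let $\Pi_G$ project on these features. Then
$$E\operatorname{rank}(S-\Pi_G)\le d+1+2\epsilon N,\qquad\det(\Phi_G^T\Phi_G)\ge(c_\epsilon N^{-3/d})^{|G|}.$$

Fix $\delta>0$, and let $D$ be the diagonal indicator of $\{i:S_{ii}>\delta\}$, a set of size at most $N/\delta$. By the Cauchy–Binet formula, $g(s)=\log\det(\Phi_G^Te^{sD}\Phi_G)$ is convex. Also $g'(0)=\operatorname{tr}(D\Pi_G)$.

At $s=\log(\delta n/N)$ we have $\operatorname{tr}e^{sD}\le2n$. So (A.12) gives
$$g(s)-g(0)\le C_\epsilon N+\sum_{k\le N}\log\{1+C(N/k)^{1+3/d}\}\le C_\epsilon'N.$$
As $s\to\infty$, convexity yields $\operatorname{tr}(D\Pi_G)=o_P(N)$. Now
$$\sum_iS_{ii}^2\le\delta N+\operatorname{tr}(D\Pi_G)+\operatorname{rank}(S-\Pi_G).$$
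Since $\delta$ and $\epsilon$ are arbitrary, A3 follows.

If $F\circ m$ is smooth, lift it homogeneously to the sphere and extend it to a smooth even function. The eigenvalue statement in Step 1 gives $F\circ m=Ua$ with $a\in L^2$. By symmetrization and contraction, $N^{-1}\sum_ja(\omega_j)\phi_{\omega_j}$ approximates it uniformly within $O_P(N^{-1/2})$. Its design vector $\theta^\circ$ has $\|\theta^\circ-\eta\|^2=O_P(n/N)=o_P(K)$. This is A4(b).

### Proof of Theorem 7

(a) Write $d=d_n$. A ball of radius $r\sqrt d$ has volume at most $(2\pi er^2)^{d/2}$, which is at most $n^{-3}$ for a small $r=r(a)$. With probability tending to one, all pairs of design points are therefore at distance at least $r\sqrt d$. Hence
$$\frac1d\sum_k\Lambda_n^{[k]}\ge r^2\Big(1-\frac1K\sum_iS_{ii}^2\Big)\ge\frac{r^2}2.$$
Each $\Lambda_n^{[k]}$ is at most one, so (a) holds with $c=r^2/4$.

(b) Use the functions that are constant on cells of side $1/\ell$, where $\ell=\lfloor n^{1/(2d)}\rfloor\to\infty$. With probability tending to one, every cell holds at least $\sqrt n/2$ points. This gives A3, and $\Lambda_n^{[k]}\le\ell^{-2}$ for every $k$. $\square$
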